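\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathcal{L}}

\title{A Single Exchange Argument for\\Policy Improvement in Dynamical Distance Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goal-reaching tasks are easier to learn when the reward indicates how far away the goal is. Dynamical distance learning obtains such a reward from the travel times of the current policy. The next policy then minimizes a sum of travel times, so it is not obvious that it arrives any sooner. Hartikainen et al.\ showed that, under deterministic dynamics, this update never increases a distance and stalls only at the shortest-path distances. In this paper, we derive both statements from one inequality, which we prove in a paragraph by exchanging the tail of an optimal trajectory. The proof applies directly to stochastic policies and continuous state and action spaces. It also shows that $k$ updates suffice for every state within $k$ steps of the goal.
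\end{abstract}

\section{Introduction}

A reward that only signals arrival at the goal gives a reinforcement learning agent little guidance. Dynamical distance learning (DDL), introduced by \citet{hartikainen2020}, supplies a denser signal. It measures the expected time $d^\pi(s)$ that the current policy $\pi$ needs to reach the goal from each state $s$, and trains a new policy $\pi'$ on the reward $-d^\pi$. Theorem~1 of that work justifies the update for deterministic dynamics: $d^{\pi'}\le d^\pi$, and if the two functions coincide, then they equal the optimal distance $d^*$. The usual policy improvement theorem does not give this, because $\pi'$ need not be greedy with respect to $d^\pi$.

In this paper, we give a simpler proof by showing that $\pi'$ nevertheless enjoys the guarantee of a greedy policy:
\begin{equation}
d^{\pi'}(s)\le 1+d^\pi(y)\qquad\text{whenever some action leads from $s$ to $y$.}
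\label{eq:key}
\end{equation}
We treat the right-hand side as a deadline and consider the last time at which a trajectory of $\pi'$ is on schedule to meet it. The trajectory must be at the goal at that time. Otherwise it could stay on schedule from there on, which would be cheaper.

Each part of the theorem follows from Equation~\ref{eq:key} in two or three lines. Sections~\ref{sec:prelim} and~\ref{sec:main} contain the whole proof. The appendices only discuss how the statement is to be read and check alternative conventions.

\section{Related Work}

Our argument is closest to the original proof \citep[Appendix~B]{hartikainen2020}, which is the only earlier proof of the theorem that we know of. That proof takes the policies to be deterministic and uses two separate minimal-counterexample arguments. The first runs over the level sets of $d^\pi$. The second runs over the level sets of $d^*$, builds a hybrid of $\pi$ and a shortest-path policy, and computes the discounted costs of $\pi$ and the hybrid. We borrow from the first argument the idea of comparing an optimal trajectory with a countdown. Our changes are to make the comparison once, at the last time the countdown is met, and to start the countdown from an arbitrary successor of the initial state. The former removes the induction over level sets, and with it the need for integer distances and deterministic policies. The latter makes the second argument unnecessary.

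For a greedy policy, Equation~\ref{eq:key} is classical, as is the way we draw conclusions from it. It underlies policy iteration \citep{howard1960,puterman1994} and rollout algorithms \citep{bertsekas1997}, whose sequential improvement condition is analogous to Equation~\ref{eq:descent} below. Summing a one-step inequality along a shortest path is also standard; see \citet{wang2023} for its use with learned distances. Other guarantees for shaped rewards need structure that $-d^\pi$ lacks in general. \citet{ng1999} treat shaping terms that are differences of a potential. \citet{venugopal2026} prove shortest-path optimality for an occupancy-based reward, under assumptions that make it monotone across the level sets of $d^*$. Our proof invokes none of these results.

\section{Preliminaries}
\label{sec:prelim}

We consider deterministic dynamics, and write $s\to y$ if some action leads from $s$ to $y$. The state and action spaces may be continuous. We fix an arbitrary goal $g$ and omit it from the notation. As in the original proof, $g$ is terminal, so its only successor is $g$. A \emph{path} is a sequence $\tau=(s_0\to s_1\to\cdots)$, and its \emph{arrival time} $T$ is the first $t$ with $s_t=g$, or $\infty$ if there is none. The dynamical distance of a possibly stochastic policy $\pi(a|s)$ is
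\[
d^\pi(s)=\E_{\tau\sim\pi}\left[\,T\mid s_0=s,\ T<\infty\,\right],
\]
with $d^\pi(s)=\infty$ if arrival has probability zero. The optimal distance $d^*(s)=\min_\pi d^\pi(s)$ is the least arrival time of a path from $s$: no average of arrival times is smaller, and a shortest path repeats no state before arrival, so some policy follows it.

Given $\pi$ and a discount $\gamma\in(0,1]$, the cost of a path is
\begin{equation}
\cost(\tau)=\sum_{t\ge1}\gamma^t d^\pi(s_t).
\label{eq:cost}
\end{equation}
This is the negative return for the reward $-d^\pi$, without the term $t=0$, which no action affects.\footnote{Dropping this term changes nothing when $d^\pi$ is finite. When $d^\pi(s_0)=\infty$, it prevents all behaviors from being tied.} Let $\pi'$ be any optimal policy for this reward, meaning that from each initial state no way of choosing actions has a smaller expected cost. Since the dynamics are deterministic, the agent can follow any path it likes, so the expected cost of $\pi'$ from $s$ is the infimum of $\cost$ over paths from $s$. Hence, if this infimum is finite, $\pi'$ almost surely follows a cheapest path.

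\section{Policy Improvement by a Single Exchange}
\label{sec:main}

We first record the one property of dynamical distances that we need, and then prove the theorem. Throughout, we abbreviate $d=d^\pi$.

\subsection{Descending Paths}

If $x\ne g$ and $d(x)<\infty$, then
\begin{equation}
d(z)\le d(x)-1\qquad\text{for some successor $z$ of $x$.}
\label{eq:descent}
\end{equation}
Indeed, the Markov property gives $\E_{\tau\sim\pi}[\,d(s_1)\mid s_0=x,\ T<\infty\,]=d(x)-1$, and a random variable cannot always exceed its mean. To \emph{descend} from a state is to repeat such steps until $g$ is reached. This takes finitely many steps because $d\ge0$.

\subsection{Policy Improvement}

\begin{theorem}[\citealp{hartikainen2020}]
\label{thm:main}
For deterministic dynamics, every goal $g$, and every policy $\pi$:
\begin{enumerate}
\item $d^{\pi'}(s)\le d^\pi(s)$ for all $s$.
\item If $d^{\pi'}(s)=d^\pi(s)$ for all $s$, then $d^{\pi'}(s)=d^*(s)$ for all $s$.
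\end{enumerate}
In particular, if $\pi'=\pi$, then $\pi$ attains the shortest-path distance from every state.
\end{theorem}

The hypothesis of Part~2 is an equality of functions, which is how the original proof uses it. Appendix~\ref{app:example} shows that equality at a single state would not suffice.

\begin{proof}
We first prove Equation~\ref{eq:key}. Let $s\to y$ and $K=1+d(y)$, which we may assume is finite. Moving to $y$ and descending has finite cost, so it is enough to show that every cheapest path $s=s_0\to s_1\to\cdots$ arrives by time $K$. Let $t$ be the last time with
\[
d(s_t)\le K-t,
\]
or $t=0$ if there is no such time. Since $d\ge0$, this is well defined and $t\le K$. Suppose that $s_t\ne g$. Then $s_t$ has a successor $z$ with $d(z)\le K-t-1$: take $z=y$ if $t=0$, and use Equation~\ref{eq:descent} otherwise. Replace the path after time $t$ by moving to $z$ and descending. At each time $u>t$, the new path is either at $g$ or at a state with $d\le K-u$, whereas $d(s_u)>K-u$ by the choice of $t$. So no term of Equation~\ref{eq:cost} increases, and the term at time $t+1$ strictly decreases. This is impossible for a cheapest path. Hence $s_t=g$ and $T\le t\le K$.

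\medskip\noindent\textbf{Part 1.}
The claim is trivial if $s=g$ or $d(s)=\infty$. Otherwise, Equation~\ref{eq:descent} gives a successor $y$ of $s$ with $1+d(y)\le d(s)$, and Equation~\ref{eq:key} applies.

\medskip\noindent\textbf{Part 2.}
If $d^{\pi'}=d$, then Equation~\ref{eq:key} says that $d(x)-d(y)\le1$ whenever $x\to y$. If $d^*(s)<\infty$, applying this along a shortest path from $s$ to $g$ gives $d(s)\le d^*(s)$. The inequality $d\ge d^*$ holds everywhere by definition.\footnote{When values may be infinite, the one-step inequality is read as $d(x)\le1+d(y)$ and applied backward from $d(g)=0$.}
\end{proof}

\subsection{Number of Updates}

Equation~\ref{eq:key} also bounds the time to convergence. Let $\pi_0$ be any policy and let $\pi_{k+1}=\pi_k'$. Then
\[
d^{\pi_k}(s)=d^*(s)\qquad\text{whenever } d^*(s)\le k.
\]
This is clear for $s=g$, which covers $k=0$. If it holds for $k$ and $1\le d^*(s)\le k+1$, let $y$ follow $s$ on a shortest path. Then $d^{\pi_{k+1}}(s)\le1+d^{\pi_k}(y)=1+d^*(y)=d^*(s)$, as required.

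\section{Conclusion}

We proved both parts of the DDL policy improvement theorem from one fact: an update is at least as good as one Bellman backup for the shortest-path problem. The proof compares two paths term by term and never evaluates a discounted sum. Like the original theorem, it is limited to deterministic dynamics, exact distances, and exact policy optimization. Extending it to approximate and interleaved updates would bring the analysis closer to the algorithm used in practice.

\appendix

\section{A Five-State Example}
\label{app:example}

The original wording of Part~2 could be read as a claim about each state separately. That claim is false. Take the states $0,1,2,3,4$ with goal $0$, the transitions $n\to n-1$ for $n\ge1$, and two further transitions $3\to4$ and $4\to0$. Let $\pi$ always move from $n$ to $n-1$, so that $d^\pi(n)=n$. From state $3$, following $\pi$ costs $2\gamma+\gamma^2\le3\gamma$, while moving to $4$ costs at least $4\gamma$. Thus $d^{\pi'}(3)=d^\pi(3)=3$, although $d^*(3)=2$. Our proof does give a local version of Part~2: to conclude that $d^{\pi'}(s)=d^*(s)$, it needs $d^{\pi'}=d^\pi$ only along one shortest path from $s$.

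The same example shows that $\gamma>0$ is necessary. For $\gamma=0$ every policy is optimal, and the choice $\pi'=\pi$ violates Part~2.

\section{Alternative Conventions}

\paragraph{Discounted distances.}
\citet{hartikainen2020} allow a discount inside the definition of the distance, although their proof counts undiscounted steps. Our proof covers this variant too. For $\beta\in(0,1)$, let $\varphi(x)=(1-\beta^x)/(1-\beta)$, so that the discounted distance is $\E[\varphi(T)\mid s_0=s,\ T<\infty]$. States from which arrival has probability zero may be given any fixed distance $\varphi(\infty)\in[1/(1-\beta),\infty]$. Then $\varphi$ is strictly increasing on $[0,\infty]$ with $\varphi(0)=0$, and we can write the discounted distance as $\varphi(D^\pi(s))$. Since $\varphi(1+x)=1+\beta\varphi(x)$ for finite $x$, the Markov property gives
\[
\varphi(D^\pi(s))=\E_{\tau\sim\pi}\left[\,\varphi(1+D^\pi(s_1))\mid s_0=s,\ T<\infty\,\right]
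\]
when $s\ne g$ and $D^\pi(s)<\infty$. Hence $D^\pi$ satisfies Equation~\ref{eq:descent}. Applying $\varphi$ preserves the term-by-term comparison in the exchange, so for $s\to y$ the policy $\pi'$ almost surely has $T\le1+D^\pi(y)$. This gives $D^{\pi'}(s)\le1+D^\pi(y)$. Both parts follow for $D$ as before, and therefore for $\varphi(D)$.

\paragraph{Optimality among stationary policies.}
It makes no difference if $\pi'$ is only required to be optimal, from every state, among policies of the form $\pi(a|s)$. We recall the standard argument. Let $V$ be the expected cost of such a $\pi'$, and suppose that $V(x)>\gamma(d(y)+V(y))$ for some $x\to y$. Let $\mu$ move from $x$ to $y$ and agree with $\pi'$ elsewhere. The monotone operator $(BW)(s)=\gamma\,\E_\mu[d(s_1)+W(s_1)\mid s_0=s]$ satisfies $BV\le V$, strictly at $x$. The cost of $\mu$ is $\lim_n B^n0$, and $B^n0\le B^nV\le BV$ for $n\ge1$, which contradicts optimality at $x$. So $V(x)\le\gamma(d(y)+V(y))$ for all $x\to y$, and therefore $V(s_0)\le\cost(\tau)$ for every path $\tau$ that arrives. If $\tau$ has finite cost and never arrives, then $\gamma<1$, because $d\ge1$ away from $g$. Following $\tau$ for $n$ steps and then descending costs at most $\cost(\tau)+\gamma^{n}d(s_n)/(1-\gamma)$, which tends to $\cost(\tau)$. Thus $V(s_0)\le\cost(\tau)$ for all paths, as used in Section~\ref{sec:prelim}.

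\end{document}
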